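# Functional data analysis for multivariate densities by a dimension-free log quantile density transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log quantile density transformation carries densities on an interval to a linear space. It is stable because a univariate density determines the derivative of its quantile function. A multivariate density determines only a Jacobian determinant, and we ask how much stability is lost as the dimension $p$ grows. The loss turns out to be bounded. With the optimal transport quantile function on $[0,1]^p$, the univariate formula defines a transformation with an explicit inverse, and both satisfy $L^2$ Lipschitz bounds whose constants do not depend on $p$. The same holds for the risk bounds for estimated modes of variation. The main tool is a regularity theorem. If the logarithms of two densities on the cube have Lipschitz constants summing to $L$, the optimal transport map between them is bi-Lipschitz with constant $\exp(32L+112L^2)$ in every dimension, and the order $L^2$ is sharp. With the Rosenblatt quantile function, in contrast, the transformed density can be exponentially rough in $p$.

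*MSC subject classifications.* Primary 62R10; secondary 62G20, 49Q22, 35J96.

*Key words and phrases.* Modes of variation, Monge–Ampère equation, multivariate quantiles, optimal transport, samples of densities.

## 1. Introduction

In many studies, each subject contributes a joint distribution. Examples are the distribution of heart rate and blood pressure for a patient, of several weather variables at a station, or of the correlations of brain voxels with each of several seed regions. One then wants to describe how these distributions vary across subjects, including their dependence structure.

Principal component analysis applied directly to densities [17] does not respect their constraints. Petersen and Müller [19] proposed to first map densities on $[0,1]$ to a linear space, and recommended the log quantile density (LQD) transformation $f\mapsto-\log f(Q(\cdot))$, where $Q$ is the quantile function. They saw no obvious multivariate version and suggested working with conditional densities. Several multivariate methods are now available. The centered log-ratio [12] works in any dimension, but compares densities at fixed locations rather than at fixed quantile levels. Linearized optimal transport [9, 22] represents a density by a transport map, which is subject to a monotonicity constraint. Slicing [5] transforms one-dimensional projections and requires the inversion of a Radon transform.

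In this paper, we ask whether the stability of the LQD transformation depends on the dimension at all. There is reason to expect that it does. The analysis in [19] rests on the identity $Q'=1/f(Q)$, whose analogue in dimension $p$ is $\det\nabla Q=1/f(Q)$. This constrains only the product of $p$ eigenvalues. Already for $p=2$, a determinant bounded above and below does not make the gradient of a convex function Lipschitz [23].

We show that the dimension can nevertheless be removed from the theory, if $Q$ is the optimal transport quantile function of [6]. The map $f\mapsto1/f(Q)$ is then its own inverse, so that the transformation is inverted explicitly. Under the smoothness assumption of [19], the transformation is bi-Lipschitz in $L^2$ with constants free of $p$. Modes of variation are estimated at the univariate rate, and the dimension enters only through the error of any preliminary density estimates.

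These results require a bound on $\nabla Q$ that is uniform in $p$. Caffarelli's theory [3] gives bounds on the torus [8] and, by reflection, on rectangular domains [16], but its constants depend on the dimension. Dimension-free bounds begin with the contraction theorem [4]; see [7] for perturbations. For log-Lipschitz perturbations of a Gaussian, [11] obtained such bounds for a heat flow map and posed the question for the optimal map. We recall that the preprint [14] answers that question. We have not been able to consult it, and Lemma 2 below may overlap with its method. These dimension-free results rely on positive curvature, such as strong log-concavity, which the uniform distribution lacks, and we know of no earlier bound of this kind for the cube. We first replace curvature by a maximum principle adapted to the faces of the cube. We then use a two-point maximum principle in the tradition of [4, 15].

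Section 2 fixes the setting, and Section 3 shows what goes wrong with conditional quantiles. The transformation is introduced in Section 4 and analyzed in Section 5. Examples and discussion follow in Sections 6 and 7, and the Appendix contains the proofs.

## 2. Preliminaries

### 2.1. Density modeling

Let $\mathcal T=[0,1]^p$, and let $\mathcal G$ be the set of densities on $\mathcal T$ that are positive almost everywhere. We write $|\cdot|$ for the Euclidean norm and $\operatorname{Lip}$ for the corresponding Lipschitz constant. The sample $f_1,\dots,f_n$ consists of independent copies of a random density with values in a class $\mathcal F\subset\mathcal G$. Our assumption is that of [19], with Lipschitz continuity in place of a bounded derivative.

**(A1)** There is $M>1$ such that $1/M\le f\le M$ and $\operatorname{Lip}(f)\le M$ for all $f\in\mathcal F$.

In particular, $\|\log f\|_\infty\le\log M$ and $\operatorname{Lip}(\log f)\le M^2$.

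### 2.2. Quantile functions and metrics

We use Brenier's theorem ([2]; [21], Theorem 2.12). For $f,g\in\mathcal G$, there is an almost everywhere unique gradient of a convex function that pushes $g$ forward to $f$. It is called the optimal map from $g$ to $f$, and the optimal map from $f$ to $g$ is its inverse almost everywhere.

The *quantile function* $Q_f$ is the optimal map from the uniform density to $f$, and $F_f$ denotes its inverse. For $p=1$, these are the usual quantile and distribution functions. The metric $d$ will be either the $L^2$ metric $d_2$ or the quadratic Wasserstein metric $d_W$. The latter satisfies $d_W(f,g)\le\|Q_f-Q_g\|_2$.

### 2.3. Density estimation

When the $f_i$ are not observed, they are replaced by estimates $\check f_i$.

**(D1)** Each $\check f_i$ is a density with values in $[1/M,M]$, and $E\,d_2(f_i,\check f_i)^2\le b^2$.

The range restriction can be enforced by projecting any estimate onto the closed convex set of such densities, which does not increase its $L^2$ error. The estimates need not be smooth. Fully observed densities correspond to $b=0$.

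## 3. Quantile functions based on conditional densities

Composing the successive conditional quantile functions of $f$ gives a triangular map $R_f$, the inverse of the Rosenblatt transformation [20]. The sum of the $p$ conditional log quantile densities is
$$\psi_R(f)=\log\det\nabla R_f=-\log f(R_f).$$
This is a natural way to implement the suggestion in [19]. Their theory, however, requires smooth densities to have smooth transforms, and this property deteriorates quickly.

**Proposition 1.** *There is a universal $M$ such that, for every $p\ge6$, some continuously differentiable density on $[0,1]^p$ satisfies the bounds in (A1) and has $\operatorname{Lip}(\psi_R(f))\ge2^{p-11}$.*

In the example, each conditional median at least doubles a small change in the preceding coordinate. A dimension-free theory therefore depends on the choice of quantile function.

## 4. Transformation approach

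For $f\in\mathcal G$, define the *quantile density* and the *LQD transformation* by
$$f^*(t)=\frac1{f(Q_f(t))},\qquad \psi(f)(t)=\log f^*(t),\qquad t\in\mathcal T.\tag{4.1}$$
When $Q_f$ is bi-Lipschitz, a change of variables gives $f^*=\det\nabla Q_f$. For a measurable $X:\mathcal T\to\mathbb R$ with $\theta_X=\int e^X<\infty$, put
$$\psi^{-1}(X)=(e^X/\theta_X)^*.\tag{4.2}$$
For $p=1$, these are the formulas of [19]. Each direction requires the computation of one optimal map.

**Proposition 2.** *For every $f\in\mathcal G$:*

1. *$f^*\in\mathcal G$, $Q_{f^*}=F_f$ and $f^{**}=f$. Hence $\psi^{-1}(\psi(f))=f$ and $\psi(\psi^{-1}(X))=X-\log\theta_X$.*
2. *$\|\psi(f)\|_\infty=\|\log f\|_\infty$.*
3. *Given a partition of the coordinates into blocks, $f$ is a product over the blocks if and only if $\psi(f)$ is a sum over the blocks.*

Let $X_i=\psi(f_i)$ have mean $\nu$ and covariance function $H$, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$, eigenfunctions $\rho_k$ and scores $\eta_{ik}$. Let $\hat\nu$ and $\widehat H$ be the empirical mean and covariance, with divisor $n$, of $\widehat X_i=\psi(\check f_i)$. The eigenpairs $(\hat\tau_k,\hat\rho_k)$ of $\widehat H$ are signed so that $\int\hat\rho_k\rho_k\ge0$. As in [19], the modes of variation and their estimates are
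$$g_k(\cdot,\alpha)=\psi^{-1}(\nu+\alpha\sqrt{\tau_k}\,\rho_k),\qquad \hat g_k(\cdot,\alpha)=\psi^{-1}(\hat\nu+\alpha\sqrt{\hat\tau_k}\,\hat\rho_k).$$
For the representation with $K$ components, we use
$$f_{i,K}=\psi^{-1}\Big(\Big[\nu+\sum_{k\le K}\eta_{ik}\rho_k\Big]\Big),$$
where the brackets denote clipping to $[-\log M,\log M]$, an interval that contains the range of $X_i$.

The following conditions describe stability. In each, $D>0$ is arbitrary.

**(T0)** If $\|\log f\|_\infty$, $\|\log g\|_\infty$ and $\operatorname{Lip}(\log f)$ are at most $D$, then $d_2(\psi(f),\psi(g))\le C_0\,d_2(f,g)$.

**(T1)** If $\|\log f\|_\infty$ and $\operatorname{Lip}(\log f)$ are at most $D$, then $\|\psi(f)\|_\infty$ and $\operatorname{Lip}(\psi(f))$ are at most $C_1$.

**(T2)** If $\|X\|_\infty$, $\|Y\|_\infty$ and $\operatorname{Lip}(X)$ are at most $D$, then $d(\psi^{-1}(X),\psi^{-1}(Y))\le C_2\,d_2(X,Y)$.

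As in [19], only one of the two functions in (T0) and (T2) has to be smooth. The original (T0) also contains an inequality for the uniform metric, which serves to keep the estimated modes bounded. We do not prove that inequality, since Proposition 2(2) takes its place.

## 5. Theoretical results

The first result is the regularity theorem on which the others rest.

**Theorem 1.** *Let $f,g\in\mathcal G$ satisfy $\operatorname{Lip}(\log f)+\operatorname{Lip}(\log g)\le L$, and put $\Lambda=\exp(32L+112L^2)$. For every $p$, the optimal map $T$ from $g$ to $f$ is a bi-Lipschitz bijection of $[0,1]^p$, with*
$$\sup_x|T(x)-x|\le7L,\qquad \Lambda^{-1}I\preceq\nabla T\preceq\Lambda I\quad\text{almost everywhere}.$$

Thus the displacement stays bounded although the cube has diameter $\sqrt p$. No upper or lower bounds on the densities enter the constants. Section 6.2 shows that the exponent must be quadratic in $L$.

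**Theorem 2.** *For every $p$, and for $d=d_2$ or $d=d_W$, the transformation (4.1) satisfies (T0)–(T2) with*
$$C_0,\ C_1,\ C_2\le\exp\{c(1+D^2)\},$$
*where $c$ is universal. It induces a bijection between densities with Lipschitz logarithm and the vector space of Lipschitz functions modulo constants. Under (A1), there is $C$ depending only on $M$ such that, for all $f,g\in\mathcal F$,*
$$C^{-1}d_2(f,g)\le d_2(\psi(f),\psi(g))\le C\,d_2(f,g)\tag{5.1}$$
*and, in the Frobenius norm,*
$$\int\|\nabla Q_f-\nabla Q_g\|_F^2\le C\,d_2(\psi(f),\psi(g))^2.\tag{5.2}$$

By (5.2), the scalar function $\log\det\nabla Q_f$ controls all $p^2$ entries of $\nabla Q_f$, with no factor depending on $p$.

For the modes of variation, let $\delta_K=\min_{k\le K}(\tau_k-\tau_{k+1})$.

**Theorem 3.** *Assume (A1) and (D1), let $\alpha_0>0$, and let $d=d_2$ or $d=d_W$. There is $C$ depending only on $M$ and $\alpha_0$ such that, for all $p$, all $n$ and all $K$ with $\delta_K>0$,*
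$$E\max_{k\le K}\sup_{|\alpha|\le\alpha_0}d\big(g_k(\cdot,\alpha),\hat g_k(\cdot,\alpha)\big)\le\frac C{\delta_K}\big(n^{-1/2}+b\big).$$
*Moreover, for all $p$ and $K$,*
$$E\,d(f_1,f_{1,K})^2\le C\sum_{k>K}\tau_k.$$

The first bound has the rate obtained in [19] for $p=1$ and fixed $K$. Here it holds in finite samples, so $p$ and $K$ may grow with $n$. The second bound shows that the unexplained Fréchet variance of the clipped representations tends to zero, without conditions on eigenvalue decay or on the moments of the scores.

## 6. Illustrations

### 6.1. Dependence between coordinates

Suppose the same blocks of coordinates are independent under every density in $\mathcal F$. By Proposition 2(3), they remain independent along every mode of variation. Dependence appears as an interaction in the transformed function.

For a closed-form example, take $p=2$, $|a|<1$ and
$$u(t)=|t|^2/2+a\pi^{-2}\cos(\pi t_1)\cos(\pi t_2).$$
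The Hessian has eigenvalues $1-a\cos\pi(t_1\pm t_2)$, and $\nabla u$ maps the square onto itself. It is therefore the quantile function of a density $f$ with
$$\psi(f)(t)=\log\{1-a\cos\pi(t_1+t_2)\}+\log\{1-a\cos\pi(t_1-t_2)\}.$$
To first order in $a$, this is the pure interaction $-2a\cos(\pi t_1)\cos(\pi t_2)$.

### 6.2. Sharpness of the exponent

For $p=1$, the bound $\operatorname{Lip}(\log f)\le L$ gives $\operatorname{Lip}(Q_f)\le e^L$. In high dimension, let
$$S(x)=p^{-1/2}\sum_j(x_j-1/2),\qquad f=e^{L|S|}/Z_p.$$
Then $\operatorname{Lip}(\log f)=L$, and $Z_p\ge\int e^{LS}\to e^{L^2/24}$ as $p\to\infty$. The probability $\omega$ of $\{|S|<1\}$ under $f$ is at most $e^L/Z_p$.

Let $h$ be $S$ clipped to $[-1,1]$. By symmetry, $h(Q_f)$ has mean zero. The Poincaré inequality on the cube, which has constant $\pi^{-2}$ in every dimension, gives $1-\omega\le\pi^{-2}\operatorname{Lip}(Q_f)^2\omega$. Hence
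$$\liminf_{p\to\infty}\operatorname{Lip}(Q_f)^2\ge\pi^2\big(e^{L^2/24-L}-1\big).$$
The best dimension-free constant in Theorem 1 is therefore $\exp\{\Theta(L^2)\}$ as $L\to\infty$.

### 6.3. Infinitely many coordinates

Let $f$ be a density with respect to the product uniform measure on $[0,1]^{\mathbb N}$, satisfying (A1) for the $\ell^2$ distance. Its marginals $f^{(p)}$ satisfy (A1) and converge to $f$ in $L^2$ by the martingale convergence theorem. Appending uniform coordinates does not change $\psi(f^{(p)})$, so these functions form a Cauchy sequence by (5.1). Their limit defines $\psi(f)$, and (5.1) passes to the limit. The transformation thus extends to such distributions of random sequences.

## 7. Discussion

The LQD transformation has a multivariate form that is exactly invertible, whose range is unconstrained up to an additive constant, and whose stability is uniform in the dimension. Proposition 1 shows that optimal transport plays a real part in this.

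The results have limits. The constants are large, and we have not optimized the numerical factors. Under (A1) alone, the error $b$ of density estimates still suffers from the curse of dimensionality. Theorem 3 shows that the transformation adds no further dependence on $p$, so any structure that improves density estimation improves the bound for the modes accordingly. Finally, the proof uses the reflection symmetries of the cube, and we leave general convex supports open.

## Appendix: Details on theoretical results

### A.1. Proofs of the propositions

**Proof of Proposition 1.** Put $z_j=x_j-1/2$, $s_j=z_1^2+\dots+z_j^2$ and $\epsilon=1/32$. Define
$$a_j=16z_{j-1}(1-s_{j-1}/\epsilon^2)_+^2,\qquad f(x)=\prod_{j=2}^p(1+2a_jz_j).$$
Since $|a_j|\le1/2$, each factor lies in $[1/2,3/2]$. The $j$th factor is the conditional density of $x_j$ given the earlier coordinates, and $x_1$ is uniform.

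Fix $x$, and let $J$ be the number of indices with $s_j<\epsilon^2$. Put $\bar z_j=|z_j|$ for $1\le j\le\min(J+1,p)$, and $\bar z_j=0$ otherwise. Then $\sum\bar z_j^2\le1$, and both $a_j$ and its gradient vanish for $j>J+1$. Consequently, with a universal $C$,
$$|\log f|\le C\sum_j\bar z_{j-1}\bar z_j\le C,$$
$$|\partial_k\log f|\le C\Big(\bar z_{k-1}+\bar z_{k+1}+\bar z_k\sum_j\bar z_{j-1}\bar z_j\Big).$$
Summing squares over $k$ gives (A1) with a universal $M$.

The center $t^0$ of the cube is fixed by $R_f$, and $f(t^0)=1$. Now let $x=R_f(t^0+2^{-p}e_1)$. Then $z_1=2^{-p}$, and each later $z_j$ is a conditional median, which solves $z_j=a_j(1/4-z_j^2)$. By induction, $a_j\ge0$ and
$$15a_j/64\le z_j\le a_j/4.$$
If $s_{j-1}\le\epsilon^2/4$, then $a_j\ge9z_{j-1}$, so $z_j\ge2z_{j-1}$.

We have $s_1\le\epsilon^2/4$, and doubling at every step would give $z_p\ge1/2$. There is thus a first $j\ge2$ with $s_j>\epsilon^2/4$. For this index, $s_j\le4z_j^2/3$, whence $2a_jz_j\ge8z_j^2>\epsilon^2$. All other factors of $f(x)$ are at least one. Therefore
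$$\operatorname{Lip}(\psi_R(f))\ge2^p\log(1+\epsilon^2)\ge2^{p-11}.\qquad\square$$

**Proof of Proposition 2.** The map $Q_f$ pushes Lebesgue measure to an equivalent measure. Hence $f^*$ is well defined and positive almost everywhere, and part 2 holds. For measurable $h\ge0$,
$$\int h(Q_f)f^*=\int(h/f)f=\int h.$$
So $f^*$ is a density, and $Q_f$ pushes it to the uniform density. Then $F_f$ pushes the uniform density to $f^*$, and uniqueness gives $Q_{f^*}=F_f$. It follows that $f^{**}=1/f^*(F_f)=f$, which proves part 1.

If $f=f_1\otimes f_2$, then $(Q_{f_1},Q_{f_2})$ is the gradient of a convex function and pushes the uniform density to $f$. Thus $f^*=f_1^*\otimes f_2^*$. The same argument applies to more blocks, and applying it to $f^*$ gives the converse. $\square$

### A.2. Proof of Theorem 1

We use the following result of [8], which builds on [3]. Let $f,g$ be positive $C^\infty$ functions on $\mathbb R^p$, with period 2 in each coordinate and equal integrals over a period cell. Then there is a convex $u\in C^\infty$, unique up to an additive constant, such that $u-|x|^2/2$ is periodic and
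$$f(\nabla u)\det\nabla^2u=g.$$
Moreover, $T=\nabla u$ is a diffeomorphism of $\mathbb R^p$. We need only this qualitative statement.

We may assume $L>0$. Extend $\log f$ and $\log g$ from $\mathcal T$ to functions that are even and 2-periodic in each coordinate. Mollify them with a kernel that is even in each coordinate, and add constants to restore unit mass on $\mathcal T$. These steps do not increase the Lipschitz constants. We first treat the resulting smooth densities.

By uniqueness, $u-|x|^2/2$ is even about the hyperplanes $x_j=0$ and $x_j=1$. Therefore
$$T_j(x)=x_j\quad\text{and}\quad\partial_j\partial_ku(x)=0\ \ (k\ne j)\qquad\text{if }x_j\in\{0,1\}.\tag{A.1}$$
Since $T_j$ is strictly increasing in $x_j$, we have $T(x)\in\mathcal T$ exactly when $x\in\mathcal T$. So $T$ restricts to the optimal map on the cube. With $V=\log g$ and $W=-\log f$,
$$G:=\log\det\nabla^2u=V+W(T),\qquad \nabla G=\nabla V+\nabla^2u\,\nabla W(T).\tag{A.2}$$
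The Lipschitz constants of $V$ and $W$ satisfy $L_V+L_W\le L$.

**Lemma 1.** *For all $x\in\mathbb R^p$, $|T(x)-x|\le7L$.*

**Proof.** By symmetry, it suffices to consider $x\in\mathcal T$. For $(y_1,y_2)\in[0,1]^2$, put
$$w=y_2-y_1,\qquad s=y_1+y_2-1,\qquad \kappa(y_1,y_2)=w^2(4+s^2).$$
Since $|w|+|s|\le1$,
$$4w^2\le\kappa\le5w^2,\qquad|\partial_1\kappa|,\ |\partial_2\kappa|\le10|w|.\tag{A.3}$$
In a direction in which $w$ and $s$ change at rates $\alpha$ and $\beta$, the second derivative of $\kappa$ is
$$2(4+s^2)\alpha^2+8ws\alpha\beta+2w^2\beta^2\ \ge\ \Big(2-\frac{8s^2}{4+s^2}\Big)w^2\beta^2\ \ge\ \frac25w^2\beta^2.$$
Equivalently,
$$\nabla^2\kappa\succeq\frac25w^2\begin{pmatrix}1&1\\1&1\end{pmatrix}.\tag{A.4}$$

Let $x$ maximize $P(x)=\sum_j\kappa(x_j,T_j(x))$ over $\mathcal T$, and put $A=\nabla^2u(x)$. For $l=1,2$, let $\zeta_l\in\mathbb R^p$ have entries $\partial_l\kappa(x_j,T_j(x))$. Then $\nabla P=\zeta_1+A\zeta_2$. We claim that, even if $x$ lies on the boundary,
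$$\zeta_1+A\zeta_2=0,\qquad\operatorname{tr}(A^{-1}\nabla^2P)\le0.\tag{A.5}$$

If $x_j\in\{0,1\}$, then (A.1) and (A.3) give $\partial_jP=0$, and one-sided maximality gives $\partial_j^2P\le0$. In the remaining coordinates, the gradient of $P$ vanishes and its Hessian is negative semidefinite. By (A.1), $A$ is block diagonal, with a $1\times1$ block for each boundary coordinate. This proves (A.5).

Differentiating twice and using $\operatorname{tr}(A^{-1}\partial_j\nabla^2u)=\partial_jG$, we obtain
$$\operatorname{tr}(A^{-1}\nabla^2P)=\sum_j\operatorname{tr}\{\nabla^2\kappa(x_j,T_j)\,\Gamma_j\}+\zeta_2\cdot\nabla G,\qquad\Gamma_j=\begin{pmatrix}(A^{-1})_{jj}&1\\1&A_{jj}\end{pmatrix}.$$
Because $(A^{-1})_{jj}A_{jj}\ge1$, each $\Gamma_j$ is positive semidefinite and its entries sum to at least 4. By (A.4), the sum over $j$ is at least $\frac85|T(x)-x|^2$. By (A.2), (A.5) and (A.3),
$$\zeta_2\cdot\nabla G=\zeta_2\cdot\nabla V-\zeta_1\cdot\nabla W(T)\ge-10L|T(x)-x|.$$
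So $|T(x)-x|\le25L/4$ at the maximizer. By (A.3), the displacement at any other point is at most $\sqrt{5/4}\cdot25L/4<7L$. $\square$

**Lemma 2.** *For all $x\in\mathbb R^p$, $\nabla^2u(x)\preceq\Lambda I$.*

**Proof.** We compare the remainder
$$B(x,h)=u(x+h)-u(x)-h\cdot\nabla u(x)$$
with $\Phi_\sigma(|h|)$, where
$$\varphi_\sigma(r)=\frac{\log(1+\sigma r)}{4L},\qquad\Phi_\sigma(r)=\int_0^r\varphi_\sigma.$$
Choose $\sigma_0$ so that $\varphi_{\sigma_0}(1)=1+28L$. We will show that $B(x,h)\le\Phi_{\sigma_0}(|h|)$ for $|h|\le1$. Letting $h\to0$ then bounds $\nabla^2u$ by
$$\varphi_{\sigma_0}'(0)=\frac{e^{4L(1+28L)}-1}{4L}\le(1+28L)e^{4L(1+28L)}\le\Lambda.$$

*Step 1: an interior contact point.* For unit vectors $e$, the ratio $B(x,re)/r^2$ is periodic in $x$ and extends continuously to $r\in[0,1]$. The ratio $\Phi_\sigma(r)/r^2$ is jointly continuous and increasing in $\sigma$. By concavity of $\varphi_\sigma$, it is at least $\varphi_\sigma(1)/2$, which tends to infinity with $\sigma$. There is thus a least $\sigma\ge\sigma_0$ for which the first ratio never exceeds the second.

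Suppose $\sigma>\sigma_0$, and drop the subscript. By compactness, the two ratios are equal at some $(x,e,r)$. We cannot have $r=1$, since Lemma 1 gives
$$B(x,e)\le\tfrac12+14L<\tfrac12\varphi(1)\le\Phi(1).$$
If $r=0$, then $\partial_e^2u$ attains its maximum $\varphi'(0)$ at $x$, so $\partial_e^3u(x)=0$. For small $z>0$, we would then have
$$B(x,ze)-\Phi(z)=-\varphi''(0)z^3/6+O(z^4)>0,$$
which is impossible. Hence $0<r<1$, and $B(x,h)-\Phi(|h|)$ has a local maximum at $(x,h)=(x,re)$.

*Step 2: conditions at the contact point.* Evaluate $\varphi$ and $\varphi'$ at $r$, and put
$$A=\nabla^2u(x),\qquad\widetilde A=\nabla^2u(x+h),\qquad\mu=\varphi/r.$$
Concavity gives $\mu\ge\varphi'$ and $\mu\ge\varphi(1)\ge1$. The first-order conditions in $h$ and $x$ read
$$T(x+h)-T(x)=\varphi e=Ah.\tag{A.6}$$
In particular, $Ae=\mu e$.

Let $N=-\nabla_x^2B=A-\widetilde A+(h\cdot\nabla)\nabla^2u(x)$, and let $a=e^\top\widetilde Ae>0$. The second-order condition in the direction $(v,\beta e)$ is
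$$-v^\top Nv+2\beta v^\top(\widetilde A-A)e+\beta^2(a-\varphi')\le0.$$
Taking $\beta=0$ gives $N\succeq0$. Taking $v=0$ gives $a\le\varphi'\le\mu$. Taking $v=e$ and $\beta=-\mu/\varphi'$ gives
$$e^\top Ne\ \ge\ a(\beta^2+2\beta)+\frac{\mu^2}{\varphi'}\ \ge\ \frac{\mu^2}{\varphi'}-\mu.$$
Since $N\succeq0$ and $A^{-1}\succeq\mu^{-1}ee^\top$,
$$\operatorname{tr}(A^{-1}N)\ge\frac\mu{\varphi'}-1.\tag{A.7}$$

*Step 3: comparison with the equation.* The inequality $\lambda-1\ge\log\lambda$, applied to eigenvalues, gives
$$\operatorname{tr}(A^{-1}\widetilde A)-p\ge G(x+h)-G(x).$$
The dimension therefore cancels in the trace of $A^{-1}N$, and
$$\operatorname{tr}(A^{-1}N)\le h\cdot\nabla G(x)+\{G(x)-G(x+h)\}.$$
By (A.2) and (A.6), each of the two terms on the right is at most $L_Vr+L_W\varphi$. As $r\le\varphi$, (A.7) yields
$$\mu/\varphi'-1\le2L\varphi.$$
On the other hand, with $z=4L\varphi=\log(1+\sigma r)>0$,
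$$\frac\mu{\varphi'}=\frac z{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2>2L\varphi+1.$$
This contradiction shows that $\sigma=\sigma_0$. $\square$

Exchanging $f$ and $g$ replaces $T$ by its inverse, so Lemma 2 also gives $\nabla^2u\succeq\Lambda^{-1}I$.

Now let the mollification parameter tend to zero. The densities converge uniformly. By the Arzelà–Ascoli theorem, so do the maps and their inverses along a subsequence. The limit map is the gradient of a convex function, pushes $g$ to $f$ and retains all the bounds. By uniqueness, it is the optimal map. $\square$

### A.3. Proof of Theorem 2

Let $\Lambda$ be the constant of Theorem 1 for $L=D$. Condition (T1) follows from Proposition 2(2) and $\operatorname{Lip}(\psi(f))\le D\Lambda$.

For (T0), we use the standard strong convexity argument; see [13, 18]. Let $v$ and $w$ be convex functions on $\mathcal T$ with $\nabla v=F_f$ and $\nabla w=F_g$. Both are Lipschitz, and $v$ is $\Lambda^{-1}$-strongly convex by Theorem 1. For almost every $t$,
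$$v(Q_g)-v(Q_f)\ge t\cdot(Q_g-Q_f)+\frac{|Q_g-Q_f|^2}{2\Lambda},$$
$$w(Q_f)-w(Q_g)\ge t\cdot(Q_f-Q_g).$$
Adding, integrating and applying the Poincaré inequality gives
$$\frac{\|Q_f-Q_g\|_2^2}{2\Lambda}\le\int(v-w)(g-f)\le\frac1\pi\|F_f-F_g\|_2\,d_2(f,g).$$
Since $g\ge e^{-D}$ and $F_g(Q_g)=F_f(Q_f)$ almost everywhere,
$$\|F_f-F_g\|_2\le e^{D/2}\|F_f(Q_g)-F_f(Q_f)\|_2\le e^{D/2}\Lambda\|Q_f-Q_g\|_2.$$
Together, these yield
$$\|Q_f-Q_g\|_2\le e^{D/2}\Lambda^2d_2(f,g),\qquad\|F_f-F_g\|_2\le e^D\Lambda^3d_2(f,g).\tag{A.8}$$
Inserting $\log f(Q_g)$ between $\log f(Q_f)$ and $\log g(Q_g)$, we find
$$d_2(\psi(f),\psi(g))\le D\|Q_f-Q_g\|_2+e^{D/2}d_2(\log f,\log g)\le\big(De^{D/2}\Lambda^2+e^{3D/2}\big)d_2(f,g).$$
This is (T0).

For (T2), put $f=e^X/\theta_X$ and $g=e^Y/\theta_Y$. These densities satisfy the hypotheses of (T0) with $2D$ in place of $D$. Since $|\log\theta_X-\log\theta_Y|\le e^{2D}d_2(X,Y)$,
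$$d_2(f,g)\le2e^{4D}d_2(X,Y).$$
We have $\psi^{-1}(X)=f^*$ and $\psi^{-1}(Y)=g^*$, and Proposition 2 gives
$$d_2(f^*,g^*)\le e^{2D}d_2(\psi(f),\psi(g)),\qquad d_W(f^*,g^*)\le\|F_f-F_g\|_2.$$
So (T2) follows from (T0) and (A.8), and all constants have the stated form.

By (T1), $\log\psi^{-1}(X)=\psi(e^X/\theta_X)$ is Lipschitz whenever $X$ is. With Proposition 2(1), this proves the bijection. The upper bound in (5.1) is (T0), and the lower bound follows from (T1) and (T2).

For (5.2), we use strict concavity of the log-determinant, in the spirit of [10]. Now let $\Lambda$ correspond to $L=M^2$. Put $A=\nabla Q_f$ and $\widetilde A=\nabla Q_g$, and let $\lambda_j\le\Lambda^2$ be the eigenvalues of $A^{-1/2}\widetilde AA^{-1/2}$. The map $(Q_f+Q_g)/2$ is Lipschitz and strictly monotone, and it sends $\mathcal T$ into itself. Hence
$$1\ge\int\det\frac{A+\widetilde A}2=\int\sqrt{f^*g^*}\prod_j\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\ge\int\sqrt{f^*g^*}\Big\{1+\frac1{8\Lambda^3}\sum_j(\lambda_j-1)^2\Big\}.$$
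Furthermore, $\sqrt{f^*g^*}\ge1/M$, $\|A-\widetilde A\|_F^2\le\Lambda^2\sum_j(\lambda_j-1)^2$ and
$$1-\int\sqrt{f^*g^*}=\frac12\int\big(\sqrt{f^*}-\sqrt{g^*}\big)^2\le\frac M8d_2(\psi(f),\psi(g))^2.$$
Combining these inequalities proves (5.2). $\square$

### A.4. Proof of Theorem 3

Constants in this proof depend only on $M$ and $\alpha_0$. By Proposition 2(2), all $X_i$ and $\widehat X_i$ are bounded by $\log M$. By Theorem 2,
$$\operatorname{Lip}(X_i)\le C,\qquad E\|\widehat X_i-X_i\|_2\le Cb.$$
The variance formula for averages of independent Hilbert space elements, applied to $X_i$ and $X_i\otimes X_i$, then gives
$$E\|\hat\nu-\nu\|_2+E\Delta\le C(n^{-1/2}+b),\qquad\Delta=\|\widehat H-H\|_2.\tag{A.9}$$

For $k\le K$, the standardized score $Z_k=\eta_{1k}/\sqrt{\tau_k}$ satisfies $E|Z_k|\le1$ and
$$\sqrt{\tau_k}\,\rho_k=E(Z_kX_1).$$
Thus $\sqrt{\tau_k}\rho_k$ is bounded by $\log M$ and is $C$-Lipschitz, uniformly in $k$. The same holds for $\nu$. Applying this identity to the empirical distribution of the $\widehat X_i$ shows that $\sqrt{\hat\tau_k}\hat\rho_k$ is bounded by $\log M$, as is $\hat\nu$. Condition (T2) therefore gives, for $|\alpha|\le\alpha_0$,
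$$d\big(g_k(\cdot,\alpha),\hat g_k(\cdot,\alpha)\big)\le C\big(\|\hat\nu-\nu\|_2+\|\sqrt{\hat\tau_k}\hat\rho_k-\sqrt{\tau_k}\rho_k\|_2\big).$$

The perturbation bounds of [1], Lemmas 4.2 and 4.3, state that $|\hat\tau_k-\tau_k|\le\Delta$ and $\|\hat\rho_k-\rho_k\|_2\le2\sqrt2\,\Delta/\delta_K$. Since $\delta_K\le\tau_k\le(\log M)^2$,
$$\|\sqrt{\hat\tau_k}\hat\rho_k-\sqrt{\tau_k}\rho_k\|_2\le\frac\Delta{\sqrt{\tau_k}}+\frac{2\sqrt{2\tau_k}\,\Delta}{\delta_K}\le\frac{4\Delta\log M}{\delta_K}.$$
With (A.9), this proves the first assertion.

For the second, clipping does not increase the pointwise distance to $X_1$. Applying (T2) to $X_1$ and its clipped expansion gives $d(f_1,f_{1,K})^2\le C\sum_{k>K}\eta_{1k}^2$. Taking expectations completes the proof. $\square$

## References

[1] Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer, New York.

[2] Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** 375–417.

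[3] Caffarelli, L. A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* **131** 135–150.

[4] Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214** 547–563.

[5] Chen, H. and Müller, H.-G. (2025). Functional data analysis for multivariate distributions through Wasserstein slicing. In *Advances in Neural Information Processing Systems*.

[6] Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

[7] Colombo, M., Figalli, A. and Jhaveri, Y. (2017). Lipschitz changes of variables between perturbations of log-concave measures. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **17** 1491–1519.

[8] Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I Math.* **329** 199–202.

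[9] Delalande, A. and Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* **172** 3321–3357.

[10] De Philippis, G. and Figalli, A. (2013). Second order stability for the Monge–Ampère equation and strong Sobolev convergence of optimal transport maps. *Anal. PDE* **6** 993–1000.

[11] Fathi, M., Mikulincer, D. and Shenfeld, Y. (2024). Transportation onto log-Lipschitz perturbations. *Calc. Var. Partial Differential Equations* **63**, Paper 61.

[12] Genest, C., Hron, K. and Nešlehová, J. G. (2022). Orthogonal decomposition of multivariate densities in Bayes spaces and its connection with copulas. arXiv:2206.13898.

[13] Gigli, N. (2011). On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* **54** 401–409.

[14] Gwóźdź, M. (2026). Caffarelli estimates under Lipschitz perturbations. Preprint; cited from memory and not used in the proofs.

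[15] Ishii, H. and Lions, P.-L. (1990). Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* **83** 26–78.

[16] Jhaveri, Y. (2019). On the (in)stability of the identity map in optimal transportation. *Calc. Var. Partial Differential Equations* **58**, Paper 96.

[17] Kneip, A. and Utikal, K. J. (2001). Inference for density families using functional principal component analysis. *J. Amer. Statist. Assoc.* **96** 519–542.

[18] Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* **52** 966–998.

[19] Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* **44** 183–218.

[20] Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

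[21] Villani, C. (2003). *Topics in Optimal Transportation*. Amer. Math. Soc., Providence, RI.

[22] Wang, W., Slepčev, D., Basu, S., Ozolek, J. A. and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* **101** 254–269.

[23] Wang, X.-J. (1995). Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* **123** 841–845.
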